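\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{\bf Extended Dynamics Observers with Compact Nonlinear Exosystems:
The Quasianalytic Threshold and the Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended dynamics observer of Feng and Guo estimates the state and the
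input disturbance of an $n$-th order single-input single-output linear plant
without zeros. It has $n+m+1$ states when the rate of the disturbance is
modelled by an $m$-dimensional linear exosystem. Its steady-state error is
$O(\varepsilon/\omega)$, where $\varepsilon$ is the distance of the disturbance
from the model and $\omega$ is the gain. We determine how far this result
extends to nonlinear exosystems evolving in a compact subset of $\R^m$. For
every exosystem in a quasianalytic regular Denjoy--Carleman class, observable or
not, and for all large $\omega$, a globally Lipschitz observer with $n+2m+2$
states attains the same order of accuracy, with decay rate $\omega$ and noise
gain $O(\omega^n)$. Two examples show that this is the limit. For each $m$,
there is an analytic exosystem for which no globally Lipschitz observer with
fewer states and no output feedthrough converges uniformly at an exponential
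rate exceeding the norm of the plant matrix. Every non-quasianalytic regular
class contains a three-dimensional exosystem for which no globally Lipschitz
observer of any order has zero steady-state error, and no causal estimator has a
steady-state error bounded by a multiple of the noise level.

\vspace{0.3cm}
\noindent{\bf Keywords:} Disturbance observer, high-gain, internal model
principle, lower bound, quasianalytic class.
\end{abstract}

\section{Introduction}

A model of the disturbance is prior information that a controller can turn into
accuracy. The internal model principle \cite{FW} uses such a model to remove the
disturbance exactly. Active disturbance rejection control \cite{Han} does
without a model and reduces the error by high-gain. Feng and Guo \cite{FG}
combined the two mechanisms in the extended dynamics observer (EDO) for the
system
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+B[d(t)+u(t)],\qquad y(t)=Cx(t)+\nu(t),
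\end{equation}
where $x(t)\in\R^n$, the control $u$, the disturbance $d$ and the measurement
$y$ are scalar, and the plant has no zeros. Their analysis takes the noise $\nu$
to be zero. Their model is a matrix $G$ of size $m+1$ with a zero eigenvalue, so
the modelled signals are those whose derivative is an output of an
$m$-dimensional linear exosystem. The EDO has $n+m+1$ states. At gain $\omega$,
its steady-state error is at most a constant times $\varepsilon/\omega$, where
$\varepsilon$ is the distance of $d$ from the modelled signals
\cite[Theorem 5.1]{FG}.

The guiding principle of \cite{FG} is that all known dynamics should be
cancelled and only the remainder left to the high-gain. Known dynamics are often
nonlinear, however. Limit cycles, chaotic sources and sinusoids with uncertain
frequencies are typical cases. This raises two questions. For which nonlinear
dynamics does the estimate of \cite{FG} survive, and how many states does it
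then require?

Output regulation theory gives partial answers. Byrnes and Isidori \cite{BI}
assume that the modelled signals solve a scalar differential equation with a
Lipschitz right side, and their internal model has the order of that equation.
Marconi, Praly and Isidori \cite{MPI} removed this assumption by means of the
Kazantzis--Kravaris/Luenberger (KKL) observer \cite{AP}; see also
\cite{BABS,SBM}. This is a linear filter of about twice the dimension of the
exosystem, followed by a static map. In general, the static map is only shown to
be continuous, which yields neither an exponential rate nor an error
proportional to $\varepsilon$. Lipschitz designs have been obtained under further
hypotheses: regularity of the observable part \cite{IPM}, harmonic structure
\cite{IMP}, observability of the linearization \cite{And}, or Lipschitz
differential observability \cite{ABBPW}. The order in \cite{ABBPW} grows with
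the number of output derivatives needed to determine the state.

In the negative direction, Borisevich \cite{Bor} recently gave a smooth system
whose output solves no scalar Lipschitz equation. That system nevertheless has a
smooth KKL observer, so the example excludes one design and not all designs.
Lower bounds for the order of a regulator, based on local analysis, appear in
\cite{MP,NW}.

In this paper, we answer both questions for exosystems evolving in a compact
subset of $\R^m$. Among regular Denjoy--Carleman classes, the estimate of
\cite{FG} is attained by Lipschitz observers for every exosystem of the class if
and only if the class is quasianalytic. No observability condition on the
exosystem is needed. For globally Lipschitz observers without output
feedthrough, converging uniformly at a rate greater than $\|A\|$, the worst-case
order is exactly
\[
n+2(m+1).
\]
Thus the extended part of the EDO has to be doubled, and doubling always
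suffices. To our knowledge, the threshold, the order bound and its sharpness are
new in this generality, the last two even for analytic exosystems.

We proceed as follows. Section \ref{S2} specifies the disturbance dynamics and
the observers. Section \ref{S3} represents quasianalytic signals by a Lipschitz
equation, and Section \ref{S4} constructs the observer. The lower bound for the
order is proved in Section \ref{S5}. Section \ref{S6} gives the
non-quasianalytic example, and Section \ref{S7} concludes.

We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the induced matrix norm,
and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms of a vector. The
norm of $L^\infty[0,\infty)$ is $\|\cdot\|_\infty$. The integers $n$ and $m$ are
positive. A prime labels a second object and never denotes a derivative.

\section{Disturbance dynamics and Lipschitz observers}\label{S2}

The plant is taken in the canonical form used in \cite[Assumption 5.1]{FG}. The
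following assumption is in force throughout.

\begin{assumption}\label{A1}
There are $a_1,\dots,a_n\in\R$ such that \eqref{plant} reads
\begin{equation}\label{canon}
\dot x_1=a_1x_n+d+u,\qquad \dot x_j=x_{j-1}+a_jx_n\quad(2\le j\le n),\qquad
y=x_n+\nu .
\end{equation}
\end{assumption}

The characteristic polynomial of $A$ is then
$\chi(\lambda)=\lambda^n-\sum_{j=1}^na_j\lambda^{j-1}$.

\begin{definition}
An \emph{exosystem of dimension $m$} consists of an open set $U\subset\R^m$, not
necessarily connected, smooth maps $s:U\to\R^m$ and $h:U\to\R$, and a nonempty
compact set $W\subset U$ that is forward invariant for $\dot w=s(w)$. Its signal
set is
\[
\Theta=\{g\in C^1[0,\infty)\mid \dot g=h(w),\ \dot w=s(w),\ w(0)\in W\}.
\]
For a Lipschitz function $d$ on $[0,\infty)$, put
$\dist(d,\Theta)=\inf_{g\in\Theta}\|\dot d-\dot g\|_\infty$.
\end{definition}

The free constant of integration in $\Theta$ plays the role of the zero
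eigenvalue of $G$, and $\dist(d,\Theta)$ corresponds to
$\|(I-\mathbb P_G)d\|_{\mathbb S}$ in \cite{FG}. A disturbance modelled directly
as $h_0(w)$ is covered by taking $h=\nabla h_0\cdot s$.

We measure the regularity of an exosystem on the Denjoy--Carleman scale. Let
$(M_j)_{j\ge0}$ be a log-convex sequence with $1=M_0\le M_1$ and
$\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The associated \emph{regular
Denjoy--Carleman class} $\cC$ consists of the smooth maps $f$ which, on each
compact subset of their domain, satisfy
\[
|\partial^\alpha f|\le R^{j+1}j!\,M_j\quad
\text{for all $j\geq0$ and all multi-indices $\alpha$ of order $j$},
\]
with some $R>0$. This class contains the analytic maps and is closed under
products, composition and differentiation. The local flow of a vector field in
$\cC$ belongs to $\cC$, jointly in time and initial state; see \cite{Kom} and
\cite[Theorem 1 and Remark 4]{RS}. The class is \emph{quasianalytic} if
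\begin{equation}\label{DC}
\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty .
\end{equation}
By the Denjoy--Carleman theorem \cite[Section 1.3]{Hor}, if \eqref{DC} holds, a
function of class $\cC$ on an interval that vanishes on a subinterval is
identically zero. If \eqref{DC} fails, $\cC$ contains a nonzero function on $\R$
with compact support.

For instance, $M_j=\prod_{i=1}^j\log^\gamma(i+2)$ gives the analytic class for
$\gamma=0$, a larger quasianalytic class for $0<\gamma\le1$, and a
non-quasianalytic class for $\gamma>1$. An exosystem is \emph{of class $\cC$} if
$s$ and $h$ are.

\begin{definition}\label{Dobs}
A \emph{Lipschitz observer of order $N$} is a system
\begin{equation}\label{obs}
\dot z=F(t,z,y,u),\qquad(\hat x,\hat d)=H(t,z),\qquad z(t)\in\R^N,
\end{equation}
where $F$ and $H$ are continuous and, for some $\Lambda>0$ and all arguments,
\begin{align*}
|F(t,z,y,u)-F(t,z',y',u')|&\le\Lambda(|z-z'|+|y-y'|+|u-u'|),\\
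|H(t,z)-H(t,z')|&\le\Lambda|z-z'|.
\end{align*}
It is \emph{exact on $\Theta$ with rate $\omega$} if there is a constant $L_0$
such that, whenever $d\in\Theta$, $x(0)\in\R^n$, $u=\nu=0$ and $z(0)=0$,
\begin{equation}\label{exact}
|(x(t),d(t))-(\hat x(t),\hat d(t))|\le L_0e^{-\omega t}(1+|x(0)|+|d(0)|),
\qquad t\ge0 .
\end{equation}
A \emph{causal estimator} is any rule that determines $\hat d(t)$ from the
restriction of $(y,u)$ to $[0,t]$.
\end{definition}

The EDO of \cite{FG} is a Lipschitz observer. As in the EDO, the map $H$ has no
feedthrough from $y$. We call a joint solution of \eqref{plant} and \eqref{obs}
a \emph{run}. Both of our examples use the following lemma, which says that the
state of an accurate Lipschitz observer and that of the plant determine the near
future of the disturbance.

\begin{lemma}\label{Lgron}
For each Lipschitz observer there is a constant $L_1$ with the following
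property. If two runs with $u=\nu=0$ and continuous disturbances $d,d'$ satisfy
$z(T)=z'(T)$ for some $T\ge0$, then
\[
\max|d-d'|\le L_1\big(|x(T)-x'(T)|+\max|d-\hat d|+\max|d'-\hat d'|\big),
\]
where all maxima are over $[T,T+1]$.
\end{lemma}

\begin{proof}
Let $E$ be the sum of the two maxima on the right, and let
$\Delta=|x-x'|+|z-z'|$. On $[T,T+1]$ we have $|d-d'|\le E+\Lambda\Delta$, and
hence
\[
\Delta(t)\le\Delta(T)+E+(\|A\|+2\Lambda)\int_T^t\Delta(\tau)\,d\tau .
\]
Gronwall's inequality gives the assertion with
$L_1=1+\Lambda e^{\|A\|+2\Lambda}$.
\end{proof}

\section{Dynamic representation of quasianalytic signals}\label{S3}

In this section and the next, $\cC$ is a quasianalytic regular class. A set or
map is \emph{definable} if it can be described by a first-order formula using
real constants, $+$, $\times$, $<$, and restrictions to compact boxes of
functions of class $\cC$. In particular, images, closures and finite-valued
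suprema of definable data are definable. Rolin, Speissegger and Wilkie
\cite{RSW} proved that the definable sets form a polynomially bounded o-minimal
structure. We use only the following standard consequences; see \cite{vdD} for
(O1) and (O3), and \cite{Mil1} for (O2).
\begin{itemize}
\item[(O1)] A definable family of nonempty sets has a definable selection. A
bounded definable function on $(0,\tau_0)$ has a limit at $0$.
\item[(O2)] A nonnegative definable function on $(0,\tau_0)$ either vanishes for
all small $\tau$ or is asymptotic to $c\tau^a$ as $\tau\to0$, for some $c>0$ and
$a\in\R$.
\item[(O3)] Definable sets have a dimension. Definable maps do not increase it,
and those with finite fibres preserve it. If $E$ is nonempty and definable, then
$\dim(\overline E\setminus E)<\dim E$. A definable subset of $\R^N$ of dimension
less than $N$ has measure zero.
\end{itemize}

\begin{lemma}\label{Ljet}
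Let $P\subset\R^q$ be a finite union of compact boxes, let $0<r_0\le1$, and let
$f(t,\xi)$ be a real function of class $\cC$ near $[0,r_0]\times P$. Then there
are an integer $k\ge1$ and a constant $L\geq1$ such that
\begin{equation}\label{jet}
|\partial_t^kf(0,\xi)|\le L\sum_{j=0}^{k-1}|\partial_t^jf(0,\xi)|,
\qquad\xi\in P .
\end{equation}
\end{lemma}

\begin{proof}
Write $f_\xi=f(\cdot,\xi)$ and $\|g\|_{j,r}=\max_{i\le j}\max_{[0,r]}|g^{(i)}|$.
Let $P_0$ be the definable set of those $\xi\in P$ for which
$\|f_\xi\|_{0,r_0}>0$. Outside $P_0$, \eqref{jet} is trivial, so we assume
$P_0\ne\emptyset$. By quasianalyticity, $\|f_\xi\|_{0,r}>0$ for $\xi\in P_0$ and
$0<r\le r_0$.

We first claim that
\begin{equation}\label{ratio}
D(j,r):=\sup_{\xi\in P_0}\frac{\|f_\xi\|_{j,r_0}}{\|f_\xi\|_{0,r}}<\infty,
\qquad j\ge0,\quad 0<r\le r_0 .
\end{equation}
Suppose that this fails for some $j$ and $r$. By (O1), there is a definable map
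$\xi:(0,1)\to P_0$ such that the ratio at $\xi(\tau)$ exceeds $1/\tau$, and
$\xi(\tau)$ tends to some $\xi_0\in P$ as $\tau\to0$. By (O2), there are $a,b>0$
such that
\[
\|f_{\xi(\tau)}\|_{0,r}\ge\tau^a,\qquad|\xi(\tau)-\xi_0|\le\tau^b
\]
for small $\tau$. Fix an integer $p\geq0$ with $b(p+1)>a$. Let $\mathcal V$ be
the finite-dimensional space of functions on $[0,r_0]$ spanned by the
derivatives $\partial_\xi^\alpha f(\cdot,\xi_0)$ of order at most $p$. Taylor's
formula in $\xi$, applied to $f,\partial_tf,\dots,\partial_t^jf$, gives
$f_{\xi(\tau)}=g_\tau+R_\tau$ with $g_\tau\in\mathcal V$ and
\[
\|R_\tau\|_{j,r_0}=O(\tau^{b(p+1)})=o(\|f_{\xi(\tau)}\|_{0,r}).
\]
The elements of $\mathcal V$ are of class $\cC$, so $\|\cdot\|_{0,r}$ is a norm
on $\mathcal V$. It is therefore equivalent to $\|\cdot\|_{j,r_0}$ on
$\mathcal V$. Consequently,
\[
\|f_{\xi(\tau)}\|_{j,r_0}\le O(\|g_\tau\|_{0,r})+\|R_\tau\|_{j,r_0}
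=O(\|f_{\xi(\tau)}\|_{0,r}).
\]
This contradicts the choice of $\xi(\tau)$ and proves \eqref{ratio}.

The function $r\mapsto D(0,r)$ is definable. By (O2), there is an integer
$k\ge1$ such that $D(0,r)\le r^{1-k}$ for all small $r$. Fix such an $r$ which
also satisfies $rD(k,r_0)\le1/2$. For $\xi\in P_0$, \eqref{ratio} and Taylor's
formula in $t$ yield
\begin{align*}
\|f_\xi\|_{k,r_0}&\le D(k,r_0)\,r^{1-k}\|f_\xi\|_{0,r}\\
&\le D(k,r_0)\,r^{1-k}\Big(\sum_{j<k}|f_\xi^{(j)}(0)|
+r^k\|f_\xi\|_{k,r_0}\Big).
\end{align*}
The last term contributes at most $\frac12\|f_\xi\|_{k,r_0}$. Hence \eqref{jet}
holds with $L=2D(k,r_0)r^{1-k}$.
\end{proof}

Given an exosystem, put $h_1=h$ and $h_{j+1}=\nabla h_j\cdot s$. Fix a finite
union $\cB$ of compact boxes with $W\subset\cB\subset U$.

\begin{lemma}\label{Lreg}
For every exosystem of class $\cC$, there are $k\ge1$, $L\ge1$ and a bounded
function $\phi:\R^k\to\R$ such that $|\phi(v)-\phi(v')|\le L|v-v'|_1$ and
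\begin{equation}\label{reg}
h_{k+1}(w)=\phi(h_1(w),\dots,h_k(w)),\qquad w\in W .
\end{equation}
\end{lemma}

\begin{proof}
The flow $\varphi_t$ of $s$ is defined near $[0,r_0]\times\cB$ for some
$r_0\in(0,1]$. Apply Lemma \ref{Ljet} to
$f(t,w,w')=h(\varphi_t(w))-h(\varphi_t(w'))$ and $P=\cB\times\cB$. This gives
\[
|h_{k+1}(w)-h_{k+1}(w')|\le L\sum_{j=1}^k|h_j(w)-h_j(w')|,\qquad w,w'\in W.
\]
Thus \eqref{reg} defines an $L$-Lipschitz function on a compact subset of
$\R^k$. A real Lipschitz function on a subset of a metric space extends to the
whole space with the same constant \cite{McS}. Truncating the extension makes it
bounded.
\end{proof}

\begin{remark}
In the analytic case, Lemma \ref{Ljet} follows from the Noetherian property of
analytic germs. That argument is classical, see \cite{FY,GK}, and we claim no
novelty for this case of the lemma. The proof above uses no Noetherian property.
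The use of polynomial boundedness to bound orders of vanishing in a definable
family is due to Miller \cite{Mil2}. Lemma \ref{Lreg} supplies a relation of the
kind assumed in \cite{BI}, but gives no bound for $k$ in terms of $m$. The order
of the observer below does not depend on $k$.
\end{remark}

\section{Observer design with quasianalytic dynamics}\label{S4}

Fix an exosystem of class $\cC$, let $k,L,\phi$ be as in Lemma \ref{Lreg}, and
let $\omega\ge L$. We collect the unknowns in a vector $X=(X_{-k},\dots,X_n)$
with
\begin{equation}\label{X}
X_j=\omega^jx_j\ \ (1\le j\le n),\qquad X_0=d,\qquad
X_{-j}=\omega^{-j}h_j(w)\ \ (1\le j\le k).
\end{equation}
Let $\cX_\omega$ be the set of these vectors as $(x,d,w)$ ranges over
$\R^n\times\R\times W$. For any $X\in\R^{k+n+1}$, write
\[
V=(V_1,\dots,V_k)=(X_{-1},\dots,X_{-k}),\qquad
\pi_X(\lambda)=\sum_{j=-k}^nX_j(-\lambda)^j .
\]
Define
\[
\phi_\omega(V)=\omega^{-k-1}\phi(\omega V_1,\dots,\omega^kV_k),\qquad
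f_\omega(V)=(V_2,\dots,V_k,\phi_\omega(V)).
\]
With respect to $|\cdot|_1$, the Lipschitz constant of $\phi_\omega$ is at most
$L/\omega$ and that of $f_\omega$ is at most $2$. So the flow $\Phi_\tau$ of
$f_\omega$ exists for all real $\tau$ and is $e^{2|\tau|}$-Lipschitz. For
$\lambda\ge3$, the function
\[
r_\lambda(V)=(-\lambda)^{-k}\int_{-\infty}^0
e^{\lambda\tau}\phi_\omega(\Phi_\tau(V))\,d\tau
\]
therefore satisfies
\begin{equation}\label{rem}
|r_\lambda(V)|\le\sup|\phi|,\qquad
|r_\lambda(V)-r_\lambda(V')|\le\frac L\omega|V-V'|_1 .
\end{equation}
Let $N=n+2m+2$. For $(\lambda_1,\dots,\lambda_N)\in(3,4)^N$, define
$\cT:\cX_\omega\to\R^N$ by
\[
\cT_i(X)=\pi_X(\lambda_i)-r_{\lambda_i}(V),\qquad i=1,\dots,N.
\]

\begin{lemma}\label{Linj}
For almost every $(\lambda_1,\dots,\lambda_N)\in(3,4)^N$, there are $c>0$ and
$\omega_*\ge L$ such that
\begin{equation}\label{inj}
|\cT(X)-\cT(X')|_\infty\ge c\,|X-X'|_1,\qquad
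X,X'\in\cX_\omega,\quad\omega\ge\omega_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the set of pairs $(\tau,Y/|Y|_1)$, where $0<\tau\le1$ and
$Y=(Y_{-k},\dots,Y_n)$ is a nonzero vector such that, for some $w,w'\in\cB$,
\[
Y_{-j}=\tau^j[h_j(w)-h_j(w')],\qquad 1\le j\le k .
\]
The set $E$ is the image of a definable set of parameters
$(\tau,Y_0,\dots,Y_n,w,w')$ under a definable map. Hence
$\dim E\le1+(n+1)+2m=N$. Put
\[
\Gamma=\{Y\mid(0,Y)\in\overline E\}.
\]
This is a nonempty compact definable set of vectors with $|Y|_1=1$. Since
$\{0\}\times\Gamma\subset\overline E\setminus E$, (O3) gives
$\dim\Gamma\le N-1$.

For $Y\in\Gamma$, the nonzero Laurent polynomial $\pi_Y$ has finitely many
zeros. Thus the definable set
\[
\{(Y,\lambda_1,\dots,\lambda_N)\in\Gamma\times(3,4)^N\mid
\pi_Y(\lambda_1)=\dots=\pi_Y(\lambda_N)=0\}
\]
has finite fibres over $\Gamma$, and its dimension is at most $N-1$. Its
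projection to $(3,4)^N$ has measure zero. For $(\lambda_1,\dots,\lambda_N)$
outside this projection, compactness gives
\[
3c:=\min_{Y\in\Gamma}\max_i|\pi_Y(\lambda_i)|>0 .
\]
There is a $\tau_0>0$ such that $\max_i|\pi_Y(\lambda_i)|\ge2c$ whenever
$(\tau,Y)\in E$ and $\tau\le\tau_0$. Otherwise, a sequence of counterexamples
with $\tau\to0$ would accumulate at a point of $\{0\}\times\Gamma$ where the
maximum is at most $2c$.

Set $\omega_*=\max\{L,1/\tau_0,L/c\}$. For $\omega\ge\omega_*$ and distinct
$X,X'\in\cX_\omega$, the pair $(1/\omega,(X-X')/|X-X'|_1)$ lies in $E$. Since
$\pi_X$ is linear in $X$, \eqref{rem} gives
\[
|\cT(X)-\cT(X')|_\infty\ge(2c-L/\omega)|X-X'|_1\ge c\,|X-X'|_1 .\qedhere
\]
\end{proof}

The observer is
\begin{equation}\label{edo}
\left\{\begin{array}{l}
\dot z_i=-\mu_i\,[z_i-\chi(-\mu_i)y+u],\qquad i=1,\dots,n+2m+2,\\[1mm]
\hat d=H_0(z),\qquad\hat x_j=\omega^{-j}H_j(z),\qquad j=1,\dots,n,
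\end{array}\right.
\end{equation}
and its data are selected in three steps.
\begin{itemize}
\item Take $\lambda_1,\dots,\lambda_N$, $c$ and $\omega_*$ from Lemma \ref{Linj}.
\item Take a gain $\omega\ge\omega_*$ and set $\mu_i=\omega\lambda_i$.
\item For $j=0,\dots,n$, set
$H_j(z)=\inf_{X\in\cX_\omega}\{X_j+c^{-1}|z-\cT(X)|_\infty\}$.
\end{itemize}
The last formula is the extension of \cite{McS}. By \eqref{inj}, each $H_j$ is
finite, and
\begin{equation}\label{H}
H_j(\cT(X))=X_j\quad(X\in\cX_\omega),\qquad
|H_j(z)-H_j(z')|\le c^{-1}|z-z'|_\infty .
\end{equation}

\begin{theorem}\label{Tup}
Under Assumption \ref{A1}, consider an exosystem of dimension $m$ in a
quasianalytic regular Denjoy--Carleman class. For every $\omega\ge\omega_*$,
\eqref{edo} is a time-invariant Lipschitz observer of order $n+2m+2$. There is a
constant $L_2$, independent of $\omega$, such that for all initial states, all
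Lipschitz $d$, all $u\in L^1_{\rm loc}[0,\infty)$, all
$\nu\in L^\infty[0,\infty)$ and all $t\ge0$,
\begin{equation}\label{main}
\begin{split}
&|d(t)-\hat d(t)|+\sum_{j=1}^n\omega^j|x_j(t)-\hat x_j(t)|\\
&\qquad\le L_2\Big[e^{-\omega t}\big(1+|z(0)|+|d(0)|+\omega^n|x(0)|\big)
+\frac{\dist(d,\Theta)}{\omega}+\omega^n\|\nu\|_\infty\Big].
\end{split}
\end{equation}
In particular, \eqref{edo} is exact on $\Theta$ with rate $\omega$.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{H}. Let $g\in\Theta$ be generated by
$w(\cdot)$, put $e=d-g$, and define $X(t)\in\cX_\omega$ by \eqref{X}. By
\eqref{reg},
\begin{equation}\label{dV}
\dot d=\omega V_1+\dot e,\qquad\dot V=\omega f_\omega(V).
\end{equation}
Fix $i$, write $\lambda=\lambda_i$ and $\mu=\mu_i$, and split
$\pi_X(\lambda)=\pi_++d+\pi_-$, where
\[
\pi_+=\sum_{j=1}^n(-\mu)^jx_j,\qquad\pi_-=\sum_{j=1}^k(-\lambda)^{-j}V_j .
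\]
From \eqref{canon}, \eqref{dV} and the definition of $r_\lambda$, we obtain
\begin{align*}
\dot\pi_++\mu\pi_+&=\mu[\chi(-\mu)x_n-u]-\mu d,\\
\dot d+\mu d&=\mu d+\omega V_1+\dot e,\\
\dot\pi_-+\mu\pi_-&=-\omega V_1+\omega(-\lambda)^{-k}\phi_\omega(V),\\
\tfrac{d}{dt}r_\lambda(V)+\mu r_\lambda(V)&=\omega(-\lambda)^{-k}\phi_\omega(V).
\end{align*}
Adding the first three identities and subtracting the fourth gives
\[
\tfrac d{dt}\cT_i(X)=-\mu_i[\cT_i(X)-\chi(-\mu_i)x_n+u]+\dot e .
\]
Hence $\tilde z=\cT(X)-z$ is governed by
$\dot{\tilde z}_i=-\mu_i\tilde z_i+\dot e-\mu_i\chi(-\mu_i)\nu$, and
\begin{equation}\label{zt}
|\tilde z_i(t)|\le e^{-\mu_it}|\tilde z_i(0)|+\frac{\|\dot e\|_\infty}{\mu_i}
+|\chi(-\mu_i)|\,\|\nu\|_\infty .
\end{equation}
Here $3\omega<\mu_i<4\omega$ and $\omega\ge1$, so $|\chi(-\mu_i)|$ is at most a
constant times $\omega^n$. By \eqref{X} and \eqref{rem}, $|\tilde z_i(0)|$ is at
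most a constant times $1+|z(0)|+|d(0)|+\omega^n|x(0)|$. These constants depend
neither on $\omega$ nor on $g$. By \eqref{H}, the left side of \eqref{main} is
at most $(n+1)c^{-1}|\tilde z(t)|_\infty$. We insert \eqref{zt} and take the
infimum over $g\in\Theta$ to get \eqref{main}.
\end{proof}

\begin{remark}
A linear filter followed by a static map is the KKL structure, and choosing its
poles generically goes back to \cite{AP,MPI}. Counting secants is Whitney's
embedding argument. It is used for analytic identification in \cite{Son} and for
bi-Lipschitz embeddings of semialgebraic sets in \cite{BFJ}. In Lemma \ref{Linj},
we count the \emph{limits} of rescaled secants as $\omega\to\infty$. This gives a
Lipschitz inverse that is uniform in the gain, including near points where
observability of the exosystem degenerates. The constants $c$ and $\omega_*$
depend on the exosystem, and the proof does not compute them.
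\end{remark}

\begin{remark}
The balance between $1/\omega$ and $\omega^n$ in \eqref{main} is optimal, by the
familiar device of hiding a signal in the noise; compare \cite{SH}. Suppose that
a causal estimator always satisfies
$\limsup_{t\to\infty}|d-\hat d|\le\gamma_1\dist(d,\Theta)+\gamma_2\|\nu\|_\infty$
with $\gamma_1>0$. Let $g\in\Theta$, $f(t)=\sin(t/(2\gamma_1))$ and
$\kappa=|\chi(i/(2\gamma_1))|$. For suitable initial states, the pairs
$(d,\nu)=(g,0)$ and $(g+\chi(\frac d{dt})f,-f)$ produce the same measurement.
Thus $\kappa\le\kappa/2+\gamma_2$. So $\gamma_2$ is at least of order
$\gamma_1^{-n}$ as $\gamma_1\to0$.
\end{remark}

\begin{remark}
The estimation/cancellation feedback of \cite{FG} carries over. Let $A+BK_0$ be
Hurwitz and put $u=-\hat d+K_0\hat x$. The closed loop is globally Lipschitz, and
\[
\dot x=(A+BK_0)x+B(d-\hat d)-BK_0(x-\hat x).
\]
By \eqref{main}, $\limsup_{t\to\infty}|x(t)|$ is at most a constant, independent
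of $\omega$, times $\dist(d,\Theta)/\omega+\omega^n\|\nu\|_\infty$.
\end{remark}

\section{Lower bound for the observer order}\label{S5}

The observer \eqref{edo} has $m+1$ more states than the linear EDO. We now show
that none of them can be saved in general, even by nonlinear or time-varying
observer dynamics. The disturbances are smoothed broken lines that use at most
$m+1$ slopes from a known list of $2m+3$.

Let $K$ be the set of vectors $\alpha=(\alpha_0,\dots,\alpha_{2m+2})$ with
nonnegative entries of sum one, at most $m+1$ of which are nonzero. It is the
union of the $m$-dimensional faces of a $(2m+2)$-dimensional simplex. Consider
\begin{equation}\label{rep}
\dot\alpha_j=\alpha_j\,[j-h(\alpha)],\qquad h(\alpha)=\sum_ii\alpha_i .
\end{equation}
The solution starting from $\alpha\in K$ has entries
$\alpha_je^{jt}/\sum_i\alpha_ie^{it}$, so it stays in its face for all real $t$.
Its output is the derivative of
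\[
g_\alpha(t)=\log\sum_{j=0}^{2m+2}\alpha_je^{jt},\qquad\text{where }
g_\alpha(0)=0,\quad0\le\dot g_\alpha\le2m+2 .
\]
The vector field \eqref{rep} is tangent to the affine hull of each face. Map
these hulls onto $\R^m$ by affine isomorphisms, in such a way that the
$m$-dimensional faces go to pairwise disjoint simplices. Let $W$ be the union of
the simplices, and transport the vector field and $h$ to pairwise disjoint
neighbourhoods of them. This is an analytic exosystem of dimension $m$. Its
signal set is
\begin{equation}\label{Theta}
\Theta_m=\{t\mapsto\ell_0+g_\alpha(t-T)\mid
\ell_0\in\R,\ \alpha\in K,\ T\in\R\}.
\end{equation}

\begin{lemma}\label{Ltop}
Let $Z:K\times\R^{n+1}\to\R^N$ be continuous, and let $\alpha^*\in K$. Suppose
that, for some positive $L_3$ and $R$,
\begin{align}
|Z(\alpha,\ell)-Z(\alpha^*,\ell)|&\le L_3
&&\text{for all }\alpha\in K,\ \ell\in\R^{n+1},\label{Z1}\\
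|Z(\alpha^*,\ell)-Z(\alpha^*,-\ell)|&>2L_3&&\text{for }|\ell|=R .\label{Z2}
\end{align}
If $N\le n+2m+1$, then $Z(\alpha,\ell)=Z(\alpha',-\ell)$ for some
$\ell\in\R^{n+1}$ and some $\alpha,\alpha'\in K$ with disjoint supports.
\end{lemma}

\begin{proof}
Let $\Xi=\{\xi\in\R^{2m+3}\mid\sum_j\xi_j=0\}$, a space of dimension $2m+2$. Let
$\med\xi$ be the median of the $2m+3$ entries of $\xi$. It is continuous, odd
and positively homogeneous. Define
\[
\beta_j(\xi)=\max\{\xi_j-\med\xi,0\},\qquad\rho(\xi)=\sum_j\beta_j(\xi).
\]
The vectors $\beta(\xi)$ and $\beta(-\xi)$ have disjoint supports, each with at
most $m+1$ elements. In $\Xi$, they both vanish only at $\xi=0$. Therefore
\[
\Sigma=\{(\xi,\ell)\in\Xi\times\R^{n+1}\mid
\max\{\rho(\xi),\rho(-\xi),|\ell|/R\}=1\}
\]
is mapped by radial projection homeomorphically onto the sphere of dimension
$n+2m+2$, and antipodal points go to antipodal points. Set
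\[
\widetilde Z(\xi,\ell)=Z(\alpha^*,\ell)
+\rho(\xi)\Big[Z\Big(\frac{\beta(\xi)}{\rho(\xi)},\ell\Big)-Z(\alpha^*,\ell)\Big],
\]
where the second term is zero if $\rho(\xi)=0$. By \eqref{Z1}, $\widetilde Z$ is
continuous. The map
\[
\Psi(\xi,\ell)=\big(\rho(\xi)-\rho(-\xi),\
\widetilde Z(\xi,\ell)-\widetilde Z(-\xi,-\ell)\big)\in\R^{N+1}
\]
is continuous and odd on $\Sigma$. The Borsuk--Ulam theorem \cite{Mat} states
that a continuous odd map from a $q$-dimensional sphere to a Euclidean space of
dimension at most $q$ has a zero. Since $N+1\le n+2m+2$, $\Psi$ vanishes at some
$(\xi,\ell)\in\Sigma$.

By \eqref{Z1} and \eqref{Z2}, the second component of $\Psi$ is nonzero when
$|\ell|=R$. Hence $|\ell|<R$, and the first component gives
$\rho(\xi)=\rho(-\xi)=1$. The second component now reads
$Z(\beta(\xi),\ell)=Z(\beta(-\xi),-\ell)$.
\end{proof}

\begin{theorem}\label{Tord}
Under Assumption \ref{A1}, every Lipschitz observer that is exact on $\Theta_m$
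with a rate $\omega>\|A\|$ has order at least $n+2m+2$.
\end{theorem}

\begin{proof}
Suppose that such an observer has order $N\le n+2m+1$. Let $T>0$. For
$\alpha\in K$ and $\ell=(\ell_x,\ell_0)\in\R^n\times\R$, consider the run with
\[
u=\nu=0,\qquad z(0)=0,\qquad d(t)=\ell_0+g_\alpha(t-T),\qquad x(T)=\ell_x .
\]
Then $(x(T),d(T))=\ell$, and $d\in\Theta_m$ by \eqref{Theta}. Define
$Z(\alpha,\ell)=z(T)$. By Gronwall's inequality, $Z$ is continuous. Since the
plant is linear, the difference between the outputs of the runs $(\alpha,\ell)$
and $(\alpha^*,\ell)$ does not depend on $\ell$ and is bounded on $[0,T]$
uniformly in $\alpha$. Here $\alpha^*$ is any fixed point of $K$. Another
application of Gronwall's inequality gives \eqref{Z1}, with $L_3$ depending on
$T$.

Solving the plant backwards from $T$ shows that
\[
1+|x(0)|+|d(0)|\le L_4(1+T)^2e^{\|A\|T}(1+|\ell|),
\]
where $L_4$ depends only on $m$. By \eqref{exact}, every one of these runs
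satisfies
\begin{equation}\label{eta}
|(x(t),d(t))-H(t,z(t))|\le\eta\,(1+|\ell|),\qquad t\ge T,
\end{equation}
with $\eta=L_0L_4(1+T)^2e^{-(\omega-\|A\|)T}$. We have $\eta\to0$ as
$T\to\infty$, and we take $T$ so large that $\eta\le1/2$. Using \eqref{eta} at
$t=T$ and the Lipschitz bound for $H$, we get
\begin{equation}\label{sep}
\Lambda\,|Z(\alpha,\ell)-Z(\alpha',-\ell)|\ge2|\ell|-2\eta(1+|\ell|)
\ge|\ell|-2\eta,\qquad\alpha,\alpha'\in K .
\end{equation}
So \eqref{Z2} holds for any $R>1+2\Lambda L_3$.

By Lemma \ref{Ltop}, there are runs $(\alpha,\ell)$ and $(\alpha',-\ell)$ with
the same observer state at time $T$, where $\alpha$ and $\alpha'$ have disjoint
supports. By \eqref{sep}, $|\ell|\le2\eta\le1$. Lemma \ref{Lgron} and
\eqref{eta} then give
$\max_{[0,1]}|2\ell_0+g_\alpha-g_{\alpha'}|\le8L_1\eta$, whence
\begin{equation}\label{close}
\max_{[0,1]}|g_\alpha-g_{\alpha'}|\le(8L_1+4)\,\eta .
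\end{equation}
The pairs in $K\times K$ with disjoint supports form a compact set. The left
side of \eqref{close} is continuous on this set, and it is positive because the
functions $e^{jt}$ are linearly independent. It therefore has a positive lower
bound independent of $T$. This contradicts \eqref{close} for large $T$.
\end{proof}

\begin{remark}
The set $K$ is the van Kampen--Flores complex, and Lemma \ref{Ltop} adapts the
Borsuk--Ulam proof that $K$ does not embed in $\R^{2m}$ \cite[Chapter 5]{Mat}.
That theorem alone does not give the count $n+2m+2$, since a factor $\R$ need
not raise the embedding dimension. For $m=1$, $K$ is the complete graph on five
vertices, which lies on a torus, so $K\times\R$ still embeds in $\R^3$. The
global Lipschitz bounds, through \eqref{Z1} and \eqref{Z2}, make each of the
$n+1$ linear variables cost a full state.
\end{remark}

\section{Limitation with non-quasianalytic dynamics}\label{S6}

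It remains to show that \eqref{DC} cannot be weakened. Let $\cC$ be a regular
class for which \eqref{DC} fails. We construct an exosystem that emits a train
of pulses with arbitrary signs.

By squaring and rescaling a compactly supported function, we obtain a function
$b\ge0$ of class $\cC$ with integral one and support in $(0,1/3)$. From a
primitive of $b$ we obtain a function $\psi$ of class $\cC$ with
$\psi(q)=\operatorname{sign}q$ for $|q|\ge1/2$. Put
$b_i(\theta)=\sum_{j\in\Z}b(\theta-j-i/3)$ for $i=0,1,2$. On
$(\R/\Z)\times\R^2$, consider
\begin{equation}\label{henon}
\dot\theta=1,\qquad\dot p=b_1(\theta)\,(8q^2-2q-8),\qquad
\dot q=b_2(\theta)\,p,\qquad h=\frac{db_0}{d\theta}(\theta)\,\psi(q).
\end{equation}
The analytic diffeomorphism
$(\theta,p,q)\mapsto(e^p\cos2\pi\theta,e^p\sin2\pi\theta,q)$ turns \eqref{henon}
into a system of class $\cC$ on an open subset of $\R^3$.

\begin{lemma}\label{Lpulse}
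System \eqref{henon} has a compact invariant set $W$ whose signal set $\Theta$
contains
\begin{equation}\label{pulse}
d_\sigma(t)=\sum_{j\ge0}\sigma_jb(t-j)
\end{equation}
for every sequence of signs $\sigma_j\in\{-1,1\}$.
\end{lemma}

\begin{proof}
Since $b_1$ and $b_2$ have disjoint supports, $p$ and $q$ never move at the same
time, and the flow is complete. If $\theta(0)=0$, the values at integer times
satisfy
\begin{equation}\label{map}
p_{j+1}=p_j+8q_j^2-2q_j-8,\qquad q_{j+1}=q_j+p_{j+1}.
\end{equation}
Extend the given signs to all $j\in\Z$. On the closed ball of radius $2$ in
$\ell^\infty(\Z)$, consider the map
\[
(q_j)\mapsto\Big(\sigma_j\sqrt{1+(q_{j+1}+q_{j-1})/8}\Big).
\]
Its entries have modulus in $[\sqrt{1/2},\sqrt{3/2}]$, and its Lipschitz
constant is at most $\sqrt2/8$. Its fixed point satisfies
$q_{j+1}+q_{j-1}=8q_j^2-8$ and $\psi(q_j)=\sigma_j$. With $p_j=q_j-q_{j-1}$, it
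solves \eqref{map}.

The corresponding solution of \eqref{henon} stays in $|q|\le2$, $|p|\le4$. It
has $q=q_j$ on $[j,j+1/3]$, so its output is $\dot d_\sigma$ for $t\ge0$. We take
for $W$ the closure of the union of all these orbits.
\end{proof}

\begin{theorem}\label{Tneg}
Under Assumption \ref{A1}, let $\cC$ be a non-quasianalytic regular
Denjoy--Carleman class. Let $\Theta$ be the signal set of the three-dimensional
exosystem of Lemma \ref{Lpulse}, and let $u=0$ and $x(0)=0$.
\begin{itemize}
\item[\rm(i)] For every Lipschitz observer, of any order and with any initial
state, there is a bounded $d\in\Theta$ such that, with $\nu=0$,
\[
\limsup_{t\to\infty}|d(t)-\hat d(t)|>0 .
\]
\item[\rm(ii)] For every causal estimator and every $\gamma>0$, there are a
bounded $d\in\Theta$ and a bounded continuous noise $\nu$ such that
\[
\limsup_{t\to\infty}|d(t)-\hat d(t)|>\gamma\|\nu\|_\infty .
\]
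\end{itemize}
\end{theorem}

\begin{proof}
In both parts, we take $d=d_\sigma$ from \eqref{pulse} and choose the signs one
at a time.

(i) Suppose that $\sigma_0,\dots,\sigma_{j-1}$ have been chosen. The two choices
of $\sigma_j$ give the same $x(j)$ and $z(j)$, and their disturbances differ by
$2b(t-j)$ on $[j,j+1]$. By Lemma \ref{Lgron}, one of the choices satisfies
\[
\max_{[j,j+1]}|d-\hat d|\ge\|b\|_\infty/L_1 .
\]
We keep this choice. Later signs do not affect the run on $[0,j+1]$, so the
upper limit of the error is at least $\|b\|_\infty/L_1$.

(ii) Let $t_0$ be the left endpoint of the support of $b$. Choose
$0<\delta<1/3$ with $\gamma\delta e^{\|A\|}<1$, and let $t_1$ maximize $b$ on
$[0,t_0+\delta]$. Then $b(t_1)>0$ and $t_1<1$. The response of the plant to one
pulse, $Y(t)=\int_0^tCe^{A(t-\tau)}Bb(\tau)\,d\tau$, satisfies
\[
|Y(t)|\le\delta e^{\|A\|}b(t_1),\qquad0\le t\le t_1 .
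\]
Put $\nu(t)=-\sigma_jY(t-j)$ on $[j,j+t_1]$, and let $\nu$ return linearly to
zero on $[j+t_1,j+1]$. Once the earlier signs are fixed, the measurement on
$[0,j+t_1]$ does not depend on $\sigma_j$ or on later signs. Neither does
$\hat d(j+t_1)$. Since $d(j+t_1)=\sigma_jb(t_1)$, we can choose $\sigma_j$ so
that the error at time $j+t_1$ is at least $b(t_1)$. Doing so for every $j$
gives
\[
\limsup_{t\to\infty}|d(t)-\hat d(t)|\ge b(t_1)>\gamma\delta e^{\|A\|}b(t_1)
\ge\gamma\|\nu\|_\infty .\qedhere
\]
\end{proof}

\begin{remark}
The recursion \eqref{map} is a H\'enon map, and the coding of its orbits by
signs is classical \cite{DN}. In Theorem \ref{Tneg}, the dynamics are known
completely, $\dist(d,\Theta)=0$, and $d$ belongs to the signal space $\mathbb S$
of \cite{FG}. Part (i) shows that complete knowledge of smooth nonlinear
dynamics need not allow a zero steady-state error at finite gain. Part (ii)
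shows that an estimate of the form \eqref{main} is also out of reach for
discontinuous, adaptive and infinite-dimensional observers.
\end{remark}

\section{Conclusions}\label{S7}

For a linear plant without zeros and an exosystem evolving in a compact set, we
have located two limits of the extended dynamics approach. By Theorems \ref{Tup}
and \ref{Tneg}, the estimate \eqref{main} is attainable for every exosystem of a
regular Denjoy--Carleman class exactly when the class is quasianalytic. By
Theorems \ref{Tup} and \ref{Tord}, the worst-case order of arbitrarily fast
exact observers, in the sense of Definition \ref{Dobs}, is then $n+2m+2$,
compared with $n+m+1$ for the linear EDO.

Both limits concern the worst case, and a particular exosystem may admit a
smaller observer. The example of Section \ref{S5} has a disconnected state set.
We do not know whether a single polynomial vector field on a connected set
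attains the same order for every $m$. Effective bounds for the gain threshold
$\omega_*$ and an efficient evaluation of the output map also remain to be found.

\end{document}
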